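\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\setlist{nosep}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Claim}[Theorem]{Claim}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bx}{\boldsymbol{x}}

\title{\bf Pricing Queries for a Unit-Demand Buyer\\ with Correlated Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

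\begin{abstract}
We ask how many pricing queries are needed to learn near-optimal item prices for a unit-demand buyer whose $n$ values in $[0,1]$ may be correlated. A query posts one price on every item and reveals, for a fresh buyer, which values reach their prices. For independent values, Teng and Wang showed that $\tilde O(n/\eps^3)$ such queries suffice for additive loss $\eps$. We show that without independence the dependence on $n$ stays linear, but the dependence on $1/\eps$ becomes exponential: for small $\eps$ and $n\ge 2^{1/\eps}$, the query complexity is $n\cdot 2^{\tilde\Theta(1/\eps)}$. The lower bound holds for adaptive learners. The upper bound is non-adaptive and holds for every $n$. With only $n=\lceil 1/\eps\rceil$ items, $n^{\Omega(\log n)}$ queries are already necessary. If a query may post several prices on each item, then $\tilde\Theta(1/\eps)$ prices per item are necessary and sufficient for polynomial query complexity.
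\end{abstract}

\section{Introduction}

A seller offers $n$ items to a unit-demand buyer whose value vector $\bv\in[0,1]^n$ is drawn from an unknown distribution $\bD$. Facing prices $\bp$, the buyer takes an item that maximizes $v_i-p_i$, or nothing if all these utilities are negative. The seller wants to learn prices whose expected revenue is within $\eps$ of the best item pricing.

Teng and Wang \cite{TW25} studied this problem for product distributions. They proved that $\tilde\Theta(n/\eps^2)$ samples of $\bv$ are necessary and sufficient. They also extended the \emph{pricing queries} of \cite{PSTW23} to several items. In their basic model, a query compares one value of a fresh buyer with one price, and $\tilde O(n^2/\eps^3)$ queries suffice. In their \emph{simultaneous} model \cite[Section 1.3]{TW25}, a query names a price $t_i$ for every item and returns all $n$ bits $\one[v_i\ge t_i]$, and $\tilde O(n/\eps^3)$ queries suffice. So for independent values, seeing one bit per item in place of the value costs only a factor $\tilde O(1/\eps)$.

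How much of this depends on independence? The sample bound does not. Nisan's rounding argument (see \cite{BBHM05,CHK07}) leaves $(1/\eps)^{O(n)}$ candidate price vectors, so a union bound gives $\tilde O(n/\eps^2)$ samples for every distribution. Single-item queries, on the other hand, reveal only the marginals, and no number of them suffices once values can be correlated.\footnote{Let $v_1\in\{1/2,1\}$ and $v_2\in\{0,1\}$, each equal to $1$ with probability $0.4$. If these two events coincide, revenue $0.5$ is attainable, but any pricing with $p_1>1/2$ earns at most $0.4$. If they are disjoint, revenue $0.8$ is attainable, but any pricing with $p_1\le 1/2$ earns at most $0.7$.} The simultaneous model lies in between. Its answers do reveal correlations, and in the limit they determine $\bD$. One could therefore hope to remove independence from the $\tilde O(n/\eps^3)$ bound at a polynomial cost. We show that this is impossible, and we determine the true cost for large $n$ up to logarithmic factors in the exponent.

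\subsection{Our Results}

Let $Q_1(n,\eps)$ be the number of simultaneous queries needed to find $\eps$-optimal item prices with probability $2/3$, in the worst case over all distributions on $[0,1]^n$. The learner may be adaptive and randomized, and its running time is not restricted. In the following three theorems, $\eps$ is smaller than an absolute constant.

\begin{Theorem}\label{thm:main}
For every $n\ge 2^{1/\eps}$,
\[
n\cdot 2^{\Omega(1/\eps)}~\le~ Q_1(n,\eps)~\le~ n\cdot 2^{O(\log^3(1/\eps)/\eps)}.
\]
The upper bound holds for all $n\ge1$ and is achieved by non-adaptive queries.
\end{Theorem}

Thus correlation widens the gap between queries and samples from $\tilde O(1/\eps)$ to $2^{\tilde\Theta(1/\eps)}$. The difficulty is statistical and has nothing to do with numerical precision: in our hard instances, all values lie in a known set of size $O(1/\eps)$.

The problem remains superpolynomially hard when there are few items.

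\begin{Theorem}\label{thm:few}
\textup{(a)} If $1/\eps\le n\le 2^{1/\sqrt\eps}$, then $Q_1(n,\eps)\ge n^{\Omega(\log(1/\eps))}$.

\textup{(b)} If $n\ge 1/\eps^2$, then every non-adaptive learner needs $n\cdot 2^{\Omega(1/\eps)}$ queries.
\end{Theorem}

Finally, we ask how much richer the feedback must be to restore a polynomial bound. Let $Q_r(n,\eps)$ be the query complexity when a query may compare each value of the same buyer with up to $r$ prices.

\begin{Theorem}\label{thm:lists}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For all $n$ and $r$, we have $Q_r(n,\eps)\le n\cdot\eps^{-O(1)}\cdot 2^{O(\log^3(1/\eps)/(r\eps))}$.
\item If $r\le c/(\eps\log(1/\eps))$ and $n\ge 2^{1/(r\eps)}$, then $Q_r(n,\eps)\ge n\cdot 2^{\Omega(1/(r\eps))}$.
\item Let $r=r(\eps)$. If $r\ge\log^2(1/\eps)/\eps$, then $Q_r(n,\eps)\le n\cdot\poly(1/\eps)$. If $r=o(1/(\eps\log(1/\eps)))$, then $Q_r(n,\eps)$ is not bounded by any polynomial in $n$ and $1/\eps$.
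\end{enumerate}
\end{Theorem}

\subsection{Technical Overview}

\paragraph{Lower Bound for Non-adaptive Queries.}
Our markets contain one expensive item and many cheap ones. The cheap values lie on $K=\Theta(1/\eps)$ levels. Occasionally a buyer who could afford the expensive item has some cheap values raised by one level. If even one cheap item on offer is raised, she switches to a cheap item. Revenue therefore depends on the probability that \emph{no} offered item is raised. A query sees whether an item is raised only if its price falls at that item's level, so a blind query sees a $1/K$ fraction of the raises. By moment matching, there are two laws for the raises whose probabilities of ``no raise'' differ by a constant, but whose $1/K$-subsamples are $2^{-\Omega(K)}$-close.

\paragraph{Lower Bound for Adaptive Queries.}
An adaptive learner defeats this instance by first learning the levels. More generally, it can test any candidate pricing by querying just above it. We therefore need many competing pricings, with the property that no query tests more than a tiny fraction of them.

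We obtain these from a nearly complete bipartite graph whose edges split into large induced matchings \cite{AMS12}. Left vertices are buyer types, right vertices are pricings, and each matching is a group of items. Because the matchings are induced, a typical type and pricing interact through exactly one group. The edges of a matching assign nearly orthogonal patterns of levels to its group, so a query can be well aligned with very few of them.

One such block has more items than pricings, so it cannot give a bound larger than $n$. We therefore combine $d$ blocks and plant a correlation that is invisible in any $d-1$ of them. The number of items grows by a factor $d$, while the information in a query is raised to the power $d$. A convexity argument then bounds the revenue of \emph{all} price vectors, including those that mix several candidates.

\paragraph{Upper Bound.}
Suppose each item is queried at an independent random price from a set $T$. For any threshold vector $\bx\in T^n$, the learner then sees each bit $\one[v_i\ge x_i]$ with probability $1/|T|$. Lossy population recovery estimates $\Pr[v_i<x_i\ \forall i]$ from such data, for all $\bx$ at once, at a cost linear in $n$ and exponential in $|T|$. The usual price grid has $1/\eps^2$ points, which would give $n\cdot2^{\tilde O(1/\eps^2)}$.

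To reach the right exponent, we locate the buyer's payment by binary search. A comparison between items whose prices lie in a window of length $\Delta$ needs only precision about $\eps\Delta$. Hence each run of the search uses only $\tilde O(1/\eps)$ distinct thresholds. The errors in these comparisons are absorbed by a discount that jumps at dyadic points.

\subsection{Discussion on the Scope of the Results}

Teng and Wang asked which other feedback schemes have interesting query complexity. Theorem~\ref{thm:lists} answers this for price lists under correlated values. Their conjecture about single-item queries for independent values is a separate question, which we do not address.

Two gaps remain in our bounds. The exponents in Theorem~\ref{thm:main} differ by a factor $O(\log^3(1/\eps))$. Also, for adaptive learners and $1/\eps\le n\le\poly(1/\eps)$, our lower bound is quasi-polynomial and our upper bound is exponential, and we do not know which is closer to the truth. Our learner searches over exponentially many price vectors, so the upper bound concerns queries only. We have not optimized any constants.

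\subsection{Related Work}

\paragraph{Pricing queries.}
The single-item problem goes back to \cite{KL03}, and its query complexity is $\tilde\Theta(1/\eps^3)$ \cite{PSTW23}. Recent work treats multiplicative guarantees \cite{TWZ26} and tradeoffs between queries and samples \cite{JTWZ26}. The closest work to ours is \cite{TW25}, from which we take the model. The lower bounds for our setting that follow from \cite{TW25,PSTW23} are $\Omega(n/\eps^2)$ and $\Omega(1/\eps^3)$. We know of no earlier superpolynomial lower bound for it.

\paragraph{Joint distributions from threshold feedback.}
In statistics, one threshold comparison per coordinate is called multivariate current status data; see \cite{WG12} for rates in fixed dimension. Castiglioni, Lunghi and Marchesi \cite{CLM26} learn an arbitrary joint CDF on a grid of side $K$ with $\eps^{-3}\log(K/\delta)^{O(n)}$ queries, where $\delta$ is the failure probability. Their queries return a single bit in total, and their bound is exponential in $n$. We use all $n$ bits to obtain a bound linear in $n$.

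\paragraph{Population recovery and moment matching.}
Population recovery was introduced in \cite{DRWY12,WY12}. Moitra and Saks \cite{MS13} analyzed the lossy version by complex analysis, and sharp exponents appear in \cite{PSW17,DOS17}. Lemma~\ref{lma:thin} is taken from \cite{PSW17}. In that literature the erasures are random. Here the learner controls them, which is the main obstacle for our lower bound. The difficulty of estimating a union from low-order statistics goes back to \cite{LN90}. Lemma~\ref{lma:dual} combines the Markov-inequality argument of \cite{NS94} with moment matching for Poisson mixtures, as in \cite{WY16}.

\paragraph{Induced matchings.}
Graphs that split into large induced matchings were introduced by Ruzsa and Szemer\'edi \cite{RS78}. Lemma~\ref{lma:graph} is a binary variant of the code-based construction of Alon, Moitra and Sudakov \cite[Section 2.2]{AMS12}.

\subsection{Paper Organization}

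Section~\ref{sec:prelim} gives the model and three known tools. Section~\ref{sec:lower} proves the lower bounds in Theorems~\ref{thm:main}--\ref{thm:lists}, and Section~\ref{sec:upper} proves the upper bounds. Appendix~\ref{sec:appendix} proves the tools in the form we use.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Logarithms written $\log$ are to base $2$, and $x^+=\max\{x,0\}$. Prices lie in $[0,1]$. We represent buying nothing by an item $0$ with $v_0=p_0=0$. As in \cite{TW25}, the buyer breaks ties in favor of the highest price. We write $\rev_{\bD}(\bp)$ for her expected payment and $\rev^*_{\bD}=\sup_{\bp}\rev_{\bD}(\bp)$. The \emph{loss} of $\bp$ is $\rev^*_{\bD}-\rev_{\bD}(\bp)$. We abbreviate total variation distance as TV distance.

\subsection{Query Complexity}

An \emph{$r$-price query} specifies sets $T_1,\dots,T_n$ of at most $r$ real numbers each. A fresh $\bv\sim\bD$ is drawn, and the learner sees $\one[v_i\ge t]$ for every $i$ and every $t\in T_i$. The quantity $Q_r(n,\eps)$ is the least $N$ such that some learner making $N$ queries outputs prices with loss at most $\eps$ with probability at least $2/3$, for every $\bD$ on $[0,1]^n$. A learner is \emph{non-adaptive} if it chooses all its queries before seeing any answer.

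\subsection{Moment Matching, Induced Matchings, and Thinning}

\begin{Lemma}\label{lma:dual}
For every integer $L\ge1$ there is a signed measure $\sigma$ on $[0,4L^2]$ with $\int d\sigma=0$ such that $\nu:=|\sigma|$ is a probability measure and the functions
\[
\phi(s)=\int e^{-s\lambda}\,d\nu(\lambda),\qquad
\psi(s)=\int e^{-s\lambda}\,d\sigma(\lambda),\qquad
\tau(\beta)=\sum_{k\ge0}\left|\int e^{-\beta\lambda}\frac{(\beta\lambda)^k}{k!}\,d\sigma(\lambda)\right|
\]
satisfy:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\psi(1)\ge 1/8$, and $|\psi(s)|\le 1-\phi(s)$ for all $s\ge0$;
\item $\tau(\beta)\le1$ for all $\beta\ge0$, and $\tau(\beta)\le 2^{-L}$ for $0\le\beta\le 1/(64L)$.
\end{enumerate}
\end{Lemma}

We also use two facts about the Laplace transform $\phi$ of any probability measure on $[0,\infty)$. For $s,s'\ge0$,
\begin{equation}\label{eq:laplace}
\phi(s)\phi(s')\le\phi(s+s')\qquad\text{and}\qquad \phi(s)\le\phi(1)+(1-s)^+ .
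\end{equation}
The first holds because two non-increasing functions of one random variable have non-negative covariance. The second holds because $\phi$ is non-negative, convex and non-increasing, with $\phi(0)=1$.

A matching is \emph{induced} if it contains every edge of the graph whose two endpoints it covers.

\begin{Lemma}[after \cite{AMS12}]\label{lma:graph}
Let $L\ge 1$ be an integer and $V=\mathbb F_2^{10L}$. There is a bipartite graph with a copy of $V$ on each side such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item every vertex is adjacent to all but at most a $\zeta:=2e^{-L/20}$ fraction of the other side;
\item the edges are partitioned into induced matchings of $2^L$ edges each.
\end{enumerate}
\end{Lemma}

The \emph{$q$-thinning} of a distribution $P$ on $\{0,\dots,n\}$ is the law of a $\mathrm{Binomial}(Z,q)$ variable with $Z\sim P$.

\begin{Lemma}[{see \cite[Proposition 9]{PSW17}}]\label{lma:thin}
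Let $0<q\le1/2$ and $0<t\le 1$. If the $q$-thinnings of $P$ and $P'$ have TV distance at most $t$, then $|P(0)-P'(0)|\le 2t^{q}$.
\end{Lemma}

\section{\texorpdfstring{$n\cdot 2^{\Omega(1/\eps)}$}{Exponential} Lower Bound for Query Complexity}\label{sec:lower}

All our bounds for adaptive learners follow from the next theorem, by the parameter choices in Section~\ref{sec:params}.

\begin{Theorem}\label{thm:lower}
Let $r,d,L$ be positive integers such that
\begin{equation}\label{eq:cond}
2^{16}\cdot rL\cdot 64^d~\le~\min\{1/\eps,\ e^{L/20}\}.
\end{equation}
Then $Q_r(n,\eps)\ge \frac{n}{20}\cdot 2^{(d/2-30)L}$ for every $n\ge 2^{30L}$.
\end{Theorem}

\subsection{Markets}\label{sec:markets}

We first describe the features shared by our two constructions. Fix $r$ and $L$, take $\sigma,\nu,\phi,\psi,\tau$ from Lemma~\ref{lma:dual}, and let $K$ be the power of two with
\[
128rL\le K<256rL .
\]
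Thus $2r/K\le 1/(64L)$. For a width $\omega\le1/4$ to be chosen, put $h=\omega/K$. The \emph{levels} are the numbers $1/4+kh$ for $k=0,\dots,K-1$.

\paragraph{Buyers.}
A \emph{market} has one premium item $\star$ and a number of cheap items. It has three kinds of buyers, whose unspecified values are $0$.
\begin{itemize}
\item With probability $1/2$, the buyer is an \emph{anchor}. She values some cheap items, all at the same level. We write $\bar w$ for the mean of this level over anchors.
\item With probability $1/2-\rho$, she values only $\star$, at $1$.
\item With probability $\rho$, she is \emph{undecided}. She values $\star$ at $1$, and she also values some disjoint \emph{groups} of $M$ cheap items each. For her, each of these items has a \emph{base value}, which is a level. Each group has a random \emph{intensity} $\lambda$. Given the intensities, each item independently receives a $\mathrm{Poisson}(\lambda/M)$ number of marks. An item with at least one mark is \emph{raised}: it is worth its base value plus $h$. The other items in the groups are worth their base values.
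\end{itemize}

\paragraph{Revenue.}
Fix a price vector. An item in a group of an undecided buyer is \emph{affordable} if its price is at most its base value. The buyer is \emph{safe} if no affordable item is raised. Cheap values never exceed $1/4+\omega\le1-h$, so the two non-anchor kinds together contribute at most
\begin{equation}\label{eq:nonanchor}
\begin{cases}
\frac12(1-h)&\text{if }p_\star\le 1-h,\\[2pt]
\frac12-\frac34\rho\,(1-\Pr[\text{safe}])+\rho\omega&\text{if }p_\star>1-h
\end{cases}
\end{equation}
to the revenue. Here and below, $\Pr[\text{safe}]$ is conditional on the buyer being undecided. To check the second line, note that an unsafe buyer gets utility at least $h$ from some cheap item and less than $h$ from $\star$. She therefore pays at most $1/4+\omega$.

\paragraph{Information.}
A query \emph{exposes} an item $i$ with base value $w$ if $T_i$ meets $(w,w+h]$. The answers about an unexposed item do not depend on its marks. These intervals are disjoint for different levels, so a query exposes a given item for at most $r$ of its $K$ possible base values.

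\begin{Claim}\label{clm:group}
Fix the base values in a group, and a query that exposes a $\beta$ fraction of it. Let $P_\lambda$ be the law of the answers about this group at intensity $\lambda$. Then $\|\int P_\lambda\,d\sigma(\lambda)\|_1\le\tau(\beta)$.
\end{Claim}

\begin{proof}
The total number of marks on exposed items is $\mathrm{Poisson}(\beta\lambda)$. Given this total, the marks are placed independently and uniformly on the exposed items, whatever $\lambda$ is. So $P_\lambda$ is the image of $\mathrm{Poisson}(\beta\lambda)$ under a fixed Markov kernel, and a Markov kernel does not increase the $\ell_1$ norm.
\end{proof}

\paragraph{Many markets.}
If a market has $n_0\le n$ items, we take $J=\lfloor n/n_0\rfloor\ge n/(2n_0)$ markets on disjoint sets of items. The buyer comes from a uniformly random market and has value $0$ for all items outside it. Her payment depends only on the prices in her own market. Hence the loss of a price vector is the average of its losses in the $J$ markets.

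\subsection{Warm Up: Non-adaptive Queries}

\begin{Theorem}\label{thm:nonadaptive}
Let $r,L$ be positive integers with $2^{22}rL\le1/\eps$, and let $n\ge 769L^2$. Every non-adaptive learner needs at least $n\cdot 2^{L-14}/L^2$ $r$-price queries.
\end{Theorem}

\begin{proof}
A market has a single group of $M=768L^2$ cheap items, and $\omega=1/32$. The instance is chosen at random, independently for each market: every cheap item gets an independent uniform level as its base value, and the market gets a uniform sign $\pm$. An anchor values one uniformly random cheap item at its base value. An undecided buyer draws the intensity of the group from the probability measure $\nu\pm\sigma$, whose Laplace transform is $\phi\pm\psi$. Choose $\rho$ so that
\[
\tfrac34\rho\,(1-\phi(1))=h/2 .
\]
Lemma~\ref{lma:dual}(i) gives $1/8\le1-\phi(1)\le1$, so $2h/3\le\rho\le16h/3\le1/6$.

\medskip\noindent\textbf{Good prices reveal the sign.}
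Let $R=\bar w/2+(1-h)/2$. Suppose the cheap items are priced at their base values. Then $p_\star=1-h$ earns $R$, and $p_\star=1$ earns at least $R\pm\frac34\rho\psi(1)$.

Conversely, by \eqref{eq:nonanchor}, any prices with $p_\star\le1-h$ earn at most $R$. Now let $p_\star>1-h$, and let $s$ be the fraction of affordable items. The anchors contribute at most $\bar w/2-(1-s)/8$. By \eqref{eq:laplace}, $\Pr[\text{safe}]\le\phi(1)\pm\psi(1)+1-s$. Since $\frac34\rho\le\frac18$, the revenue is at most $R\pm\frac34\rho\psi(1)+\rho\omega$.

Interpret $p_\star>1-h$ as the guess $+$, and $p_\star\le 1-h$ as the guess $-$. A wrong guess loses at least $\frac{3}{32}\rho-\frac{1}{32}\rho\ge h/24=1/(768K)$ in that market.

\medskip\noindent\textbf{Queries do not reveal the sign.}
A non-adaptive query is independent of the base values. So the number of items it exposes in a market is dominated by $\mathrm{Binomial}(M,r/K)$, whose mean is at least $3L$. By the Chernoff bound, the exposed fraction $\beta$ exceeds $2r/K$ with probability at most $e^{-L}$. Therefore $\E\,\tau(\beta)\le2^{1-L}$.

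By Claim~\ref{clm:group}, flipping the sign of this market changes the law of the answer by at most $\tau(\beta)/J$ in TV distance. With $N\le J2^L/10$ queries, the two laws of the transcript are at TV distance at most $0.2$, on average over the queries and the rest of the instance. Each guess is thus wrong with probability at least $0.4$.

It follows that more than a $1/20$ fraction of the guesses are wrong with probability at least $0.35>1/3$. In that event the loss exceeds $1/(15360K)>\eps$. So the learner needs more than $J2^L/10\ge n2^{L-14}/L^2$ queries.
\end{proof}

\subsection{The Hard Instance for Adaptive Queries}

Assume \eqref{eq:cond}, and set
\[
\theta=8^{-d},\qquad \omega=\frac\theta8,\qquad \rho=\frac h2=\frac{\theta}{16K},\qquad \gamma=\frac{\rho\theta}{4}=\frac{64^{-d}}{64K}.
\]
Condition \eqref{eq:cond} gives $256K\cdot64^d\le\min\{1/\eps,e^{L/20}\}$. Consequently,
\begin{equation}\label{eq:params}
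\eps\le\gamma/3,\qquad \zeta\le\gamma/2,\qquad K^2+1\le2^{L/2},\qquad d<2^L,\qquad \rho\le\frac1{8d}.
\end{equation}

\paragraph{Blocks.}
Take the graph from Lemma~\ref{lma:graph}. We use $a$ for left vertices and $b$ for right vertices. We write $a\sim b$ if they are adjacent, and then $\mu(a,b)$ is the matching that contains this edge.

Identify $V$ with the field of order $M:=2^{10L}$. For $g,a\in V$, let $k(g,a)\in\{0,\dots,K-1\}$ be the integer formed by the first $\log K$ bits of the product $ga$. If $a\ne a'$ and $g$ is uniform, then $g(a-a')$ is uniform. Hence
\begin{equation}\label{eq:hash}
\Pr_g[k(g,a)=k(g,a')]=1/K\qquad\text{for }a\neq a'.
\end{equation}
Let $w(g,a)=1/4+h\cdot k(g,a)$ be the corresponding level.

A \emph{block} has one cheap item $(\mu,g)$ for each matching $\mu$ and each $g\in V$. The $M$ items with the same $\mu$ form a group. A market consists of $d$ blocks and the premium item. There are at most $2^{19L}$ matchings, so a market has $n_0\le1+d\,2^{29L}\le2^{30L}$ items.

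\begin{Definition}[Null and planted markets]\label{def:hard}
In the \emph{null market} $\bD_0$, the buyers are as follows.
\begin{itemize}
\item An anchor draws a block $j$, a left vertex $a$ and an element $g\in V$, uniformly and independently. She has value $w(g,a)$ for every item $(\mu,g)$ of block $j$ such that $\mu$ covers $a$.
\item An undecided buyer draws $\ba=(a_1,\dots,a_d)\in V^d$ uniformly. In block $j$ she values the groups $\mu(a_j,b)$ for all $b\sim a_j$, and item $(\mu,g)$ of these groups has base value $w(g,a_j)$. The intensities $\lambda_{j,b}$ of these groups are independent with law $\nu$.
\end{itemize}
A \emph{key} is a tuple $\bb=(b_1,\dots,b_d)\in V^d$ of right vertices. Write $\ba\sim\bb$ if $a_j\sim b_j$ for all $j$. The \emph{planted market} $\bD_{\bb}$ differs from $\bD_0$ in one respect. When $\ba\sim\bb$, the vector $(\lambda_{1,b_1},\dots,\lambda_{d,b_d})$ has law $\nu^{\otimes d}+\sigma^{\otimes d}$, independently of the other intensities.
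\end{Definition}

The measure $\nu^{\otimes d}+\sigma^{\otimes d}$ is a probability measure because $|\sigma|=\nu$ and $\int d\sigma=0$. The next two lemmas say that a fixed price vector is good for few keys, and that a fixed query is informative about few keys.

\begin{Lemma}\label{lma:loss}
Every price vector has loss at least $\gamma$ in $\bD_{\bb}$ for at least a $0.9$ fraction of the keys $\bb$.
\end{Lemma}

\begin{Lemma}\label{lma:info}
For every $r$-price query, the TV distance between the laws of its answer under $\bD_{\bb}$ and under $\bD_0$ is at most $2^{-dL/2}$ on average over a uniform key $\bb$.
\end{Lemma}

Their proofs are in Sections~\ref{sec:loss} and~\ref{sec:info}. We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $J$ planted markets with independent uniform keys, and consider a learner that makes $N\le J2^{dL/2}/10$ queries. Single out one market, with key $\bb$. Fix the other keys and the learner's coins. We compare the real run with a \emph{null run}, in which this one market is replaced by $\bD_0$.

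Couple the two runs query by query, optimally as long as their histories agree. The probability that they ever differ is at most the expected sum, over the queries of the null run, of the TV distance between the two laws of the answer. The null run does not depend on $\bb$, and each buyer comes from the chosen market with probability $1/J$. By Lemma~\ref{lma:info}, the runs therefore differ with probability at most $N2^{-dL/2}/J\le0.1$, on average over $\bb$.

The output of the null run is independent of $\bb$. By Lemma~\ref{lma:loss}, its loss in $\bD_{\bb}$ is less than $\gamma$ with probability at most $0.1$. So in the real run, each market has loss less than $\gamma$ with probability at most $0.2$. By Markov's inequality, with probability at least $0.7$ more than a third of the markets have loss at least $\gamma$. The total loss then exceeds $\gamma/3\ge\eps$. Hence the learner fails for some choice of keys, and
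\[
Q_r(n,\eps)~\ge~\frac{J\,2^{dL/2}}{10}~\ge~\frac{n}{20}\cdot2^{(d/2-30)L}.\qedhere
\]
\end{proof}

\subsection{Good Prices Depend on the Key: Proof of Lemma~\ref{lma:loss}}\label{sec:loss}

We compare all revenues with the baseline
\[
R=\frac{\bar w}{2}+\frac12-\frac34\rho\,\bigl(1-\phi(1)^d\bigr).
\]

\paragraph{Step 1: Prices that use the key.}
Set $p_\star=1$. In block $j$, for every $a\sim b_j$ and every $g$, give item $(\mu(a,b_j),g)$ the price $w(g,a)$. This is well defined because different edges at $b_j$ lie in different matchings. Give all remaining items the price $1$.

Suppose $a\sim b_j$. Since the matchings are induced, $\mu(a,b_j)$ is the only one that covers both $a$ and $b_j$. So among the groups of block $j$ whose matchings cover $a$, this group has the prices $w(g,a)$ and all the others have price $1$.

An anchor with $a\sim b_j$ therefore pays her full value. An undecided buyer with $\ba\sim\bb$ always pays at least $1/4$. She pays $1$ if no item of the $d$ groups $\mu(a_j,b_j)$ is raised, which has probability $\phi(1)^d+\psi(1)^d\ge\phi(1)^d+\theta$. The anchors and undecided buyers not covered by these statements have total probability at most $\zeta/2+\rho d\zeta\le\zeta$. Thus
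\begin{equation}\label{eq:opt}
\rev^*_{\bD_{\bb}}~\ge~R+\tfrac34\rho\theta-\zeta .
\end{equation}

\paragraph{Step 2: Arbitrary prices.}
Fix $\bp$. For an edge $(a,b)$, let $s_j(a,b)$ be the fraction of $g\in V$ for which item $(\mu(a,b),g)$ of block $j$ has price at most $w(g,a)$. Define
\[
\xi_j(a)=\Bigl(1-\sum_{b\sim a}s_j(a,b)\Bigr)^+,\qquad \Xi=\sum_{j=1}^d\E_a\,\xi_j(a).
\]
By a union bound over $b$, at least a $\xi_j(a)$ fraction of the anchors with block $j$ and vertex $a$ can afford none of the items they value. Each of them has value at least $1/4$. So the anchors contribute at most $\bar w/2-\Xi/(8d)$.

In the null market, given $\ba$, the probability that no affordable item of block $j$ is raised is
\[
\prod_{b\sim a_j}\phi\bigl(s_j(a_j,b)\bigr)~\le~\phi\Bigl(\sum_{b\sim a_j}s_j(a_j,b)\Bigr)~\le~\phi(1)+\xi_j(a_j),
\]
by \eqref{eq:laplace}. The blocks are independent, and $\prod_j x_j\le y^d+\sum_j(x_j-y)^+$ for $x_1,\dots,x_d,y\in[0,1]$. Hence $\Pr_{\bD_0}[\text{safe}]\le\phi(1)^d+\Xi$.

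Let $\Delta_{\bb}=\Pr_{\bD_{\bb}}[\text{safe}]-\Pr_{\bD_0}[\text{safe}]$. Since $\rho=h/2$, the first line of \eqref{eq:nonanchor} equals $1/2-\rho$ and is at most the second line. So the second line is an upper bound for every $p_\star$. Adding the anchors' contribution and using $\rho\le1/(8d)$ to cancel the terms in $\Xi$, we get
\begin{equation}\label{eq:any}
\rev_{\bD_{\bb}}(\bp)~\le~R+\rho\omega+\tfrac34\rho\,\Delta_{\bb}.
\end{equation}

\paragraph{Step 3: Few keys have large $\Delta_{\bb}$.}
By Definition~\ref{def:hard},
\[
\Delta_{\bb}=\E_{\ba}\Biggl[\one[\ba\sim\bb]\prod_{j=1}^d\Biggl(\psi\bigl(s_j(a_j,b_j)\bigr)\prod_{b\sim a_j,\ b\ne b_j}\phi\bigl(s_j(a_j,b)\bigr)\Biggr)\Biggr].
\]
Apply $|\psi|\le1-\phi$ and sum over all keys:
\[
\sum_{\bb}|\Delta_{\bb}|~\le~\E_{\ba}\prod_{j=1}^d\Biggl(\sum_{b'\sim a_j}\bigl(1-\phi(s_j(a_j,b'))\bigr)\prod_{b\sim a_j,\ b\ne b'}\phi\bigl(s_j(a_j,b)\bigr)\Biggr)~\le~1.
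\]
The last step holds because each inner sum is the probability that exactly one of several independent events occurs. So at most $3/\theta=3\cdot8^d$ of the $2^{10Ld}$ keys have $\Delta_{\bb}>\theta/3$, which is less than a $0.1$ fraction. For every other key, \eqref{eq:opt}, \eqref{eq:any} and \eqref{eq:params} show that the loss of $\bp$ is at least
\[
\tfrac34\rho\,(\theta-\theta/3)-\rho\omega-\zeta~\ge~\rho\theta\left(\tfrac12-\tfrac18-\tfrac18\right)~=~\gamma .
\]
This proves Lemma~\ref{lma:loss}.\qed

\subsection{Queries Reveal Little about the Key: Proof of Lemma~\ref{lma:info}}\label{sec:info}

Fix a query. For an edge $(a,b)$, let $\beta_j(a,b)$ be the fraction of the group $\mu(a,b)$ in block $j$ that is exposed when its base values are $w(g,a)$. The following is a Johnson-type bound.

\begin{Claim}\label{clm:johnson}
For each block $j$ and matching $\mu$, at most $K^2$ edges of $\mu$ have $\beta_j(a,b)>2r/K$.
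\end{Claim}

\begin{proof}
Consider real functions of $(g,k)\in V\times\{0,\dots,K-1\}$, with the inner product given by the uniform distribution. Let $e(g,k)$ indicate that item $(\mu,g)$ of block $j$ would be exposed if its base value were $1/4+kh$. Then $\|e\|^2=\E\,e\le r/K$.

For each edge $(a,b)\in\mu$, put $f_a(g,k)=K\cdot\one[k=k(g,a)]-1$. We have $\|f_a\|^2=K-1$. The left endpoints of the edges are distinct, so by \eqref{eq:hash} these functions are pairwise orthogonal. Moreover,
\[
\langle e,f_a\rangle=\beta_j(a,b)-\E\,e~\ge~\beta_j(a,b)-r/K .
\]
Bessel's inequality gives $\sum_a\langle e,f_a\rangle^2\le(K-1)\|e\|^2\le r$. Each edge with $\beta_j(a,b)>2r/K$ contributes more than $(r/K)^2$ to this sum. So there are at most $K^2/r$ such edges.
\end{proof}

The matchings partition the edges and have size $2^L$. Claim~\ref{clm:johnson}, Lemma~\ref{lma:dual}(ii) and \eqref{eq:params} therefore give, for independent uniform $a$ and $b$,
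\begin{equation}\label{eq:block}
\E_{a,b}\bigl[\one[a\sim b]\cdot\tau(\beta_j(a,b))\bigr]~\le~K^22^{-L}+2^{-L}~\le~2^{-L/2}.
\end{equation}

The markets $\bD_{\bb}$ and $\bD_0$ differ only for undecided buyers with $\ba\sim\bb$. Given such an $\ba$, the difference between the two laws of the intensities is a product measure. It has a factor $\sigma$ for each of the $d$ groups $\mu(a_j,b_j)$, and a factor $\nu$ for every other group. The answers about different groups are independent given the intensities, so the difference between the laws of the answer is also a product over groups. By Claim~\ref{clm:group}, its $\ell_1$ norm is at most $\prod_j\tau(\beta_j(a_j,b_j))$. The TV distance is therefore at most
\[
\E_{\ba}\prod_{j=1}^d\Bigl(\one[a_j\sim b_j]\cdot\tau(\beta_j(a_j,b_j))\Bigr).
\]
For a uniform key, the pairs $(a_j,b_j)$ are independent and uniform. By \eqref{eq:block}, the average of this bound is at most $2^{-dL/2}$.\qed

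\subsection{Choosing the Parameters}\label{sec:params}

We now derive the lower bounds stated in the introduction. Throughout, $\eps$ is sufficiently small.

\paragraph{Theorems~\ref{thm:main} and~\ref{thm:lists}(b).}
Take $d=64$, $C=2^{16}\cdot64^{64}$ and $L=\lfloor1/(Cr\eps)\rfloor$. If $r\le c/(\eps\log(1/\eps))$ for a small enough $c$, then $L\ge20\ln(1/\eps)$, and \eqref{eq:cond} holds. Also $n\ge2^{1/(r\eps)}\ge2^{30L}$. Theorem~\ref{thm:lower} gives $Q_r(n,\eps)\ge n4^L/20=n\cdot2^{\Omega(1/(r\eps))}$. The lower bound in Theorem~\ref{thm:main} is the case $r=1$.

\paragraph{Theorem~\ref{thm:few}.}
For (a), take $r=1$, $L=\lfloor(\log n)/30\rfloor$ and $d=\lfloor\log(1/\eps)/6000\rfloor$. Then $64^d\le\eps^{-0.001}\le n^{0.001}$. The left side of \eqref{eq:cond} is at most $2^{16}\eps^{-0.501}\le1/\eps$. It is also at most $2^{16}n^{0.001}\log n\le n^{0.002}\le e^{L/20}$. Theorem~\ref{thm:lower} gives $Q_1(n,\eps)\ge2^{dL/4}=n^{\Omega(\log(1/\eps))}$. For (b), apply Theorem~\ref{thm:nonadaptive} with $r=1$ and $L=\lfloor2^{-22}/\eps\rfloor$.

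\paragraph{The lower bound in Theorem~\ref{thm:lists}(c).}
Take $L=\lceil20\ln(1/\eps)\rceil$ and $n=2^{30L}$, so that $1/\eps\le n\le\poly(1/\eps)$. Let $d$ be the largest integer that satisfies \eqref{eq:cond}. Since $rL\eps\to0$, we have $d\to\infty$ as $\eps\to0$. Theorem~\ref{thm:lower} gives $Q_r(n,\eps)\ge n^{d/60}/20$, which exceeds every fixed polynomial in $n$ and $1/\eps$.

\section{\texorpdfstring{$n\cdot 2^{\tilde O(1/\eps)}$}{Exponential} Upper Bound for Query Complexity}\label{sec:upper}

The following theorem implies the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:lists}.

\begin{Theorem}\label{thm:upper}
Let $n,r\ge1$ and $\eps,\delta\in(0,1/2)$. There is a non-adaptive learner that makes
\[
(n+\log(1/\delta))\cdot\eps^{-O(1)}\cdot2^{O(\log^3(1/\eps)/(r\eps))}
\]
$r$-price queries and, for every $\bD$ on $[0,1]^n$, outputs prices with loss at most $\eps$ with probability at least $1-\delta$.
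\end{Theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

Set
\[
\ell=\lceil\log(9/\eps)\rceil,\qquad\alpha=2^{-\ell},\qquad\kappa=4\ell^2/\alpha .
\]
For a finite set $T\subset\mathbb R$, a \emph{$T$-orthant} is a set $\{\bv:v_i<x_i\text{ for all }i\in[n]\}$ with $\bx\in(T\cup\{\infty\})^n$. The intersection of two $T$-orthants is a $T$-orthant.

The first lemma replaces the buyer's payment by a proxy built from orthants with few distinct thresholds. The second estimates the probabilities of such orthants.

\begin{Lemma}\label{lma:proxy}
There are a function $\pi(\bp,\bv)$, a map $\bp\mapsto\bar\bp$ on $[0,1]^n$, and a family $\mathcal T$ of at most $2^{6\ell}$ sets of $\kappa$ reals each, such that the following hold for every $\bp\in[0,1]^n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $\bD$, the mean $S(\bp)=\E_{\bv\sim\bD}\,\pi(\bp,\bv)$ satisfies
\[
\rev_{\bD}(\bp)-\alpha~\le~S(\bp)~\le~\rev_{\bD}(\bar\bp)+6\alpha .
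\]
\item On $[0,1]^n$, the function $\pi(\bp,\cdot)$ is a linear combination, with coefficients in $[-1,1]$, of at most $2^{7\ell}$ indicators. Each is the indicator of a $T$-orthant for some $T\in\mathcal T$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lma:orthants}
Let $|T|=\kappa$ and $\eta,\delta'\in(0,1)$. Then
\[
O\bigl((n\log\kappa+\log(1/\delta'))\cdot(2/\eta)^{4+2\kappa/r}\bigr)
\]
non-adaptive $r$-price queries suffice to estimate the probabilities of all $T$-orthants simultaneously within $\eta$, with probability at least $1-\delta'$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lma:orthants} to every $T\in\mathcal T$, with $\eta=2^{-8\ell}$ and $\delta'=2^{-6\ell}\delta$. Substitute the estimates into the expansions from Lemma~\ref{lma:proxy}(ii). With probability at least $1-\delta$, this gives a function $\hat S$ such that $|\hat S(\bp)-S(\bp)|\le\alpha$ for all $\bp$.

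The learner picks $\bp$ that maximizes $\hat S$ and outputs $\bar\bp$. The maximum exists because the construction below produces only finitely many different expansions. For every price vector $\bp'$,
\[
\rev_{\bD}(\bar\bp)~\ge~S(\bp)-6\alpha~\ge~S(\bp')-8\alpha~\ge~\rev_{\bD}(\bp')-9\alpha~\ge~\rev_{\bD}(\bp')-\eps .
\]
The number of queries is $(n+\log(1/\delta))\cdot2^{O(\ell+\ell\kappa/r)}$, and $\ell\kappa=O(\log^3(1/\eps)/\eps)$.
\end{proof}

\subsection{Binary Search for the Payment: Proof of Lemma~\ref{lma:proxy}}

\paragraph{The search.}
At depth $k$, divide $[0,1]$ into $2^k$ equal intervals. They are closed on the left and open on the right, except that the last one contains $1$. The precision at depth $k\in[\ell]$ is
\[
\eta_k=\alpha2^{-k}/\ell .
\]
Fix $\bp$ and $\bv$, and include item $0$. For an interval $I$ of depth $k$, define its best utility and, when $k\ge1$, a rounded version of it:
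\[
U(I)=\max_{i:\,p_i\in I}(v_i-p_i),\qquad A(I)=\max_{i:\,p_i\in I}\bigl(\lfloor v_i/\eta_k\rfloor-\lfloor p_i/\eta_k\rfloor\bigr).
\]
Both are $-\infty$ if $I$ contains no price. Otherwise,
\begin{equation}\label{eq:round}
|\eta_kA(I)-U(I)|<\eta_k .
\end{equation}

Start from $I_0=[0,1]$. For $k=1,\dots,\ell$, let $I^-$ and $I^+$ be the left and right halves of $I_{k-1}$. Set $I_k=I^+$ if $A(I^+)\ge A(I^-)-1$, and $I_k=I^-$ otherwise. Every $I_k$ contains a price. Define $\pi(\bp,\bv)$ to be the left endpoint of $I_\ell$.

Since $A$ is integer-valued, \eqref{eq:round} shows that the search moves right whenever $U(I^+)\ge U(I^-)$. It also shows that a move to the right implies $U(I^+)>U(I^-)-3\eta_k$. Hence
\begin{equation}\label{eq:drift}
U(I_{k-1})-3\eta_k\le U(I_k)\le U(I_{k-1}),\qquad\text{and so}\qquad U(I_\ell)>U(I_{k-1})-6\eta_k .
\end{equation}

\paragraph{Proof of (i).}
Let $i$ be the item bought at prices $\bp$. It has maximum utility, so the search moves right whenever $p_i\in I^+$. Thus $p_i$ lies in $I_\ell$ or to its left, and $p_i\le\pi(\bp,\bv)+\alpha$. This gives the first inequality.

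For the second, we use a dyadic version of Nisan's discount. Let
\[
\mathrm{disc}(x)=6\sum_{k=1}^{\ell}\eta_k\lfloor2^kx\rfloor,\qquad \bar p_i=p_i-\mathrm{disc}(p_i).
\]
We have $0\le\mathrm{disc}(x)\le6\alpha x\le x$, so $\bar\bp\in[0,1]^n$ and $\bar p_0=0$.

Let $i^*$ attain $U(I_\ell)$, and let $j$ be any item with $p_j<\pi(\bp,\bv)$. At some step $k$, the price $p_j$ lies in the left half of $I_{k-1}$ and the search moves right. Every term of $\mathrm{disc}$ is non-decreasing, and the $k$-th term increases by at least $6\eta_k$ between $p_j$ and $p_{i^*}$. So $\mathrm{disc}(p_{i^*})-\mathrm{disc}(p_j)\ge6\eta_k$. By \eqref{eq:drift}, $v_{i^*}-p_{i^*}>v_j-p_j-6\eta_k$. Together these show that the buyer strictly prefers $i^*$ to $j$ at prices $\bar\bp$. She therefore buys an item whose original price is at least $\pi(\bp,\bv)$, and pays at least $\pi(\bp,\bv)-6\alpha$.

\paragraph{Proof of (ii).}
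Record the integers $m_k=A(I_k)$ during the search. We have $|m_1|\le1/\eta_1=2\ell2^\ell$. For $k\ge2$, inequalities \eqref{eq:round} and \eqref{eq:drift}, together with $\eta_{k-1}=2\eta_k$, give
\[
-6<m_k-2m_{k-1}<3 .
\]
Call a tuple $(I_\ell,m_1,\dots,m_\ell)$ a \emph{trace} if it satisfies these bounds; note that $I_\ell$ determines all the $I_k$. The set of traces does not depend on $\bp$ or $n$, and its size is at most
\[
2^\ell\cdot(4\ell2^\ell+1)\cdot8^{\ell-1}~\le~2^{6\ell}.
\]

Fix a trace, and let $I_k'$ be the other half of $I_{k-1}$. Put $c_k=1$ if $I_k$ is the right half, and $c_k=-2$ if it is the left half. The indicator that the search produces this trace is
\begin{equation}\label{eq:trace}
\prod_{k=1}^{\ell}\Bigl(\one[A(I_k)\le m_k]-\one[A(I_k)\le m_k-1]\Bigr)\cdot\one[A(I_k')\le m_k+c_k].
\end{equation}
For an interval $I$ of depth $k$ and an integer $m$, the condition $A(I)\le m$ says that
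\[
v_i<\eta_k\bigl(m+1+\lfloor p_i/\eta_k\rfloor\bigr)\qquad\text{for all $i$ with }p_i\in I .
\]
In the $k$-th factor of \eqref{eq:trace}, $m$ lies between $m_k-2$ and $m_k+1$. Also $p_i\in I_{k-1}$, so $\lfloor p_i/\eta_k\rfloor$ lies in a range of $2\ell/\alpha+1$ consecutive integers determined by $I_{k-1}$. All thresholds in \eqref{eq:trace} therefore belong to a set $T$ of size at most $\ell(2\ell/\alpha+4)\le\kappa$ that depends only on the trace. Pad $T$ to size $\kappa$, and let $\mathcal T$ consist of these sets.

Expanding \eqref{eq:trace} gives $2^\ell$ signed terms. A condition on item $0$ does not depend on $\bv$, so up to sign each term is either zero or the indicator of a $T$-orthant. Multiply by the left endpoint of $I_\ell$ and sum over all traces. The result is $\pi(\bp,\cdot)$, written with at most $2^{7\ell}$ terms.\qed

\subsection{Estimating All Orthants: Proof of Lemma~\ref{lma:orthants}}

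In each query, choose $T_1,\dots,T_n$ independently and uniformly among the subsets of $T$ of size $\min\{r,\kappa/2\}$. A given element of $T$ then lies in $T_i$ with probability $q=\min\{r/\kappa,1/2\}$. For $\bx\in(T\cup\{\infty\})^n$, define
\[
Z_{\bx}=|\{i:v_i\ge x_i\}|,\qquad Y_{\bx}=|\{i:v_i\ge x_i\text{ and }x_i\in T_i\}| .
\]
The orthant of $\bx$ has probability $\Pr[Z_{\bx}=0]$. The learner can compute $Y_{\bx}$ from the answer, and the law of $Y_{\bx}$ is the $q$-thinning of the law of $Z_{\bx}$.

Let $t=(\eta/2)^{1/q}$. Apply Hoeffding's inequality to the events $\{Y_{\bx}\in B\}$, for all $(\kappa+1)^n$ vectors $\bx$ and all $2^{n+1}$ sets $B\subseteq\{0,\dots,n\}$. After $O((n\log\kappa+\log(1/\delta'))/t^2)$ queries, with probability at least $1-\delta'$, the empirical law of every $Y_{\bx}$ is within TV distance $t/2$ of its true law.

For each $\bx$, choose a distribution $P'$ on $\{0,\dots,n\}$ whose $q$-thinning is closest to this empirical law, and report $P'(0)$. The thinning of $P'$ is within $t$ of the true law of $Y_{\bx}$. By Lemma~\ref{lma:thin}, the error is at most $2t^q=\eta$. Since $1/q\le2+\kappa/r$, the number of queries is as claimed.\qed

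\appendix

\section{Deferred Proofs for the Preliminaries}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lma:dual}}

Suppose a polynomial $P$ of degree at most $L$ satisfies $|P(\lambda)-e^{-\lambda}|\le1/8$ on $[0,4L^2]$. Then $|P-1/2|\le5/8$ on this interval. Markov's inequality for polynomials gives
\[
|P'|~\le~\frac{2L^2}{4L^2}\cdot\frac58~=~\frac5{16}.
\]
But $P(0)-P(1)\ge1-1/e-1/4>5/16$, a contradiction. So $e^{-\lambda}$ is at uniform distance at least $1/8$ from the polynomials of degree at most $L$. By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\sigma$ of total variation norm $1$ that annihilates these polynomials and has $\int e^{-\lambda}d\sigma\ge1/8$. In particular $\int d\sigma=0$, and hence
\[
|\psi(s)|=\left|\int(1-e^{-s\lambda})\,d\sigma\right|\le\int(1-e^{-s\lambda})\,d\nu=1-\phi(s).
\]
This proves (i).

The bound $\tau\le1$ follows from the triangle inequality. Now let $\beta\le1/(64L)$, so that $x=\beta\lambda\le L/16$ on the support of $\sigma$. Expand
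\[
e^{-x}\frac{x^k}{k!}=\sum_{i\ge0}\frac{(-1)^i\,x^{k+i}}{k!\,i!}.
\]
The terms with $k+i\le L$ integrate to zero. Grouping the others by $j=k+i$ and using $j!\ge(j/e)^j$, we obtain
\[
\tau(\beta)~\le~\sum_{j>L}\frac{(L/8)^j}{j!}~\le~\sum_{j>L}(e/8)^j~\le~2^{-L}.
\]
This proves (ii).\qed

\subsection{Proof of Lemma~\ref{lma:graph}}

Write $|z|$ for Hamming weight. Join $a$ and $b$ when $4.5L\le|a+b|\le5.5L$. By Hoeffding's inequality, the fraction of non-neighbors of any vertex is at most $2\exp(-2(L/2)^2/(10L))=2e^{-L/20}$.

Fix $z$ with $u:=|z|\in[4.5L,5.5L]$. We claim that there is an $L$-dimensional subspace $C_z$, consisting of vectors supported inside the support of $z$, whose nonzero vectors all have weight greater than $L$. Build it greedily. Since $L\le2u/9$, a Hamming ball of radius $L$ in $\mathbb F_2^u$ has at most $2^{H(2/9)u}\le2^{0.77u}$ points, where $H$ is the binary entropy function. While the dimension is less than $L$, the balls around the current subspace cover at most $2^{2u/9}\cdot2^{0.77u}<2^u$ points. Any uncovered vector can be added to the basis.

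The edges $(a,b)$ with $a+b=z$ are partitioned into the matchings
\[
\{(a+c,\ a+z+c):c\in C_z\},
\]
one for each coset of $C_z$. Each has $2^L$ edges. For distinct $c,c'\in C_z$, the vertices $a+c$ and $a+z+c'$ are at distance
\[
|z+c+c'|=|z|-|c+c'|<5.5L-L=4.5L,
\]
so they are not adjacent. Each matching is therefore induced.\qed

\subsection{Proof of Lemma~\ref{lma:thin}}

We follow \cite{PSW17}. Let $f(z)=\frac12\sum_k(P(k)-P'(k))z^k$. Then $|f|\le1$ on the closed unit disc. Thinning replaces $f(z)$ by $f(1-q+qz)$, so the hypothesis gives $|f|\le t$ on the disc $|z-(1-q)|\le q$.

The map $s\mapsto1-1/s$ sends the half-plane $\operatorname{Re}s\ge1/2$ into the first disc, and the half-plane $\operatorname{Re}s\ge1/(2q)$ into the second. Apply Hadamard's three-lines theorem to $f(1-1/s)$ on the strip $1/2\le\operatorname{Re}s\le1/(2q)$. At $s=1$ it gives
\[
\tfrac12|P(0)-P'(0)|~=~|f(0)|~\le~t^{q/(1-q)}~\le~t^q .
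\]
This proves the lemma.\qed

\end{document}
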